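# Smooth minimization of convex circuits, free of dimension and width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex functions given by circuits of sums and maxima, and prove two results. First, a circuit of depth $D$ can be minimized over a cube, a simplex or a product of simplices in $\tilde O(D^2M/\epsilon)$ passes. Here $M$ is the true Lipschitz constant in the natural norm of the set. For formulas, $D$ can always be made logarithmic. On the cube, black-box methods need a number of steps proportional to the dimension. Second, for circuits of small degree with packing and covering signs, the Lipschitz constant (the width) enters the bound only under a logarithm.

In particular, mixed packing–covering systems can be solved deterministically by $\tilde O(1/\epsilon)$ matrix-vector products, whatever their width. The order $1/\epsilon$ persists for systems with exponentially many variables generated by a dynamic program. For a maximum of affine functions we obtain an $\tilde O(1/\epsilon)$ bound which requires no choice of a norm.

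**Keywords:** Non-smooth optimization, structural optimization, smoothing, circuits, packing and covering, width-independent methods.

## 1 Introduction

**Motivation.** Nesterov [23] proved that a function $f(x)=\max_{u\in U}\langle Ax+b,u\rangle$ can be minimized over a set $Q$ with accuracy $\epsilon$ in

$$O\left(\|A\|\sqrt{\Theta_Q\Theta_U}\cdot\frac1\epsilon\right)\tag{1.1}$$

iterations, where $\Theta_Q$ and $\Theta_U$ are the ranges of 1-strongly convex prox-functions. He also expected [23, Section 5.1] that a function which is cheap to compute has a smooth version which is cheap too. We ask how far this program extends when $f$ is given by an ordinary computation, such as a nested formula or a dynamic program. Each of the three factors in (1.1) is then an obstacle.

- If sums and maxima alternate, $\Theta_U$ may be comparable with the length of the formula, for every prox-function [11].
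- For the $n$-dimensional cube with the max-norm, $\Theta_Q$ is at least of order $n$ [25]. Sherman [24] removed this factor for the max-norm, and related mixed norms, of an explicitly given affine map; see also [16].
- In packing and covering problems the *width* $\|A\|$ may exceed the optimal value by a factor of the order of the dimension, or more.

The last obstacle has a long history. Smoothing was applied to fractional packing in [5], with polynomial dependence on the dimension. Pure packing and pure covering problems with an explicit matrix admit width-independent $\tilde O(1/\epsilon)$ methods. These are randomized and sequential in [2], and based on matrix-vector products in the recent paper [9]. For *mixed* systems, the best width-independent bounds known to us are $\tilde O(1/\epsilon^2)$ times the input size sequentially [29] and $\tilde O(1/\epsilon^3)$ parallel iterations [20]. The $1/\epsilon$ bound of [6] is proportional to the width. If the variables are given only by an optimization oracle, the order $1/\epsilon^2$ is in general unavoidable [18].

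Our first main result, Theorem 3, removes the first two obstacles. It applies to every convex function written with sums and maxima. On the cube it needs $\tilde O(M/\epsilon)$ passes through a formula, where $M$ is the Lipschitz constant of the function itself in the max-norm. The black-box complexity of this class is of order at least $n$, even for fixed accuracy [22].

Our second main result, Theorem 4, removes the third obstacle. Suppose that a dynamic program generates a family $V$ of objects, each made of at most $k$ items. Then any system of packing and covering constraints on a non-negative combination of these objects is solved in $\tilde O(k\ln|V|/\epsilon)$ passes through the program. To our knowledge this is new even for an explicit matrix, where $k=1$.

Both results come from one construction. The smoothing parameter is a vector which records the past movements of the primal point. The primal step is designed to pay for this vector.

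**Contents.** In Section 2 we construct the smooth approximation. Soft maxima in nested structures are standard [15, 27]; our contribution is the choice of their parameters and inequality (2.4). The use of such inequalities follows Burkholder's method, as brought to online learning in [12].

Section 3 describes the primal step. It combines the entropy step with the pathwise form of Doob's inequality [1]. Step sizes driven by the movement of the iterates appear in [10].

Section 4 contains the two main theorems. There we borrow the second-order correction of [7, 26], the mixing over scales of [19, 8], and a monotonicity argument familiar from parallel packing algorithms [28]. Applications are given in Section 5. Section 6 discusses implementation and the limits of the results.

**Notation.** Inequalities, squares, roots and absolute values of vectors and matrices are understood entrywise. The transpose of $A$ is $A^*$, and $\mathbf 1$ is the vector of ones. We write $\Delta_r$ for the standard simplex in $R^r$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the usual norms. The symbol $\tilde O$ hides powers of logarithms of the sizes, of the inverse accuracy and, in Theorem 4 and Section 5.3, of the width. We count operations with real numbers, including elementary functions.

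## 2 Smooth approximations of circuits

A *circuit* is a directed acyclic graph with inputs $z^{(1)},\dots,z^{(m)}$ and one output. An input $j$ computes $F_j(z)=z^{(j)}$. Every other node $g$ computes, from its children $a$, one of the functions

$$F_g=\sum_a\alpha_{g,a}F_a\quad(\alpha_{g,a}>0),\qquad F_g=\max_aF_a .$$

Let $F$ be the function at the output, and let $S$ be the number of nodes and arcs. Denote by $m_g\ge2$ the number of children of a max-node. Let $d\ge 1$ be the largest number of max-nodes on a path. The *depth* $D$ is the largest sum of $\ln(3m_g)$ over the max-nodes of a path, so that $d\le D$. The numbers $d_g$ and $D_g$ refer to the part of the circuit below $g$. A *formula* is a circuit whose graph is a tree.

Our problem is

$$\min_{x\in Q}\left\{f(x)=\langle c,x\rangle+F(Ax+b)\right\},\qquad Q\subset R^n.\tag{2.1}$$

The entries of $A$ may have any signs. A *pass* consists of $O(S+n)$ operations and $O(1)$ multiplications by $A$ and $A^*$.

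Each $F_g$ is the support function of a polytope $U_g\subset R^m_+$. This polytope is a coordinate vector for an input, a weighted Minkowski sum for a sum-node, and the convex hull of a union for a max-node. Hence $F_g$ is monotone and sublinear. Let $U$ be the polytope of the output. The adjoint problem is to maximize over $U$ the function

$$\phi(u)=\langle b,u\rangle+\min_{x\in Q}\langle c+A^*u,x\rangle .$$

For a vector $\nu>0$ in $R^m$, define functions $\Phi_g(z,\nu)$ at inputs, sum-nodes and max-nodes by

$$\Phi_j=z^{(j)}-\nu^{(j)},\qquad \Phi_g=\sum_a\alpha_{g,a}\Phi_a,\qquad \Phi_g=\mu_g\ln\Big(\frac1{3m_g}\sum_ae^{\Phi_a/\mu_g}\Big),\tag{2.2}$$

where $\mu_g=2F_g(\nu)$. Thus the smoothing parameters are obtained by running the circuit itself on $\nu$. Let $\Phi$ be the function at the output. Gradients are taken in $z$.

**Theorem 1** *The function $\Phi(\cdot,\nu)$ is convex and smooth, $\nabla\Phi(z,\nu)\in U$, and*

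$$F(z)-(1+2D)F(\nu)\le\Phi(z,\nu)\le F(z).\tag{2.3}$$

*Moreover, for every $\delta\in R^m$,*

$$\Phi\big(z+\delta,\sqrt{\nu^2+\delta^2}\big)\le\Phi(z,\nu)+\langle\nabla\Phi(z,\nu),\delta\rangle.\tag{2.4}$$

**Proof:**
Convexity, smoothness and the inclusion $\nabla\Phi_g\in U_g$ follow by induction. At a max-node we have $F_a(\nu)\le F_g(\nu)$ and

$$\max_a\Phi_a-2F_g(\nu)\ln(3m_g)\le\Phi_g\le\max_a\Phi_a .$$

This gives (2.3) by induction, with $D_g$ in place of $D$ at node $g$.

Put $\nu'=\sqrt{\nu^2+\delta^2}$. Primes will denote values at $(z+\delta,\nu')$. For every node let $\mu_g'=2F_g(\nu')$ and $E_g=\langle\nabla\Phi_g(z,\nu),\delta\rangle$. Then $|E_g|\le F_g(|\delta|)\le\mu'_g/2$. We prove by induction that

$$\Phi'_g-\Phi_g\le\psi(E_g,\mu'_g),\qquad \psi(E,\mu)=\mu\ln(1+E/\mu).\tag{2.5}$$

Since $\psi(E,\mu)\le E$, this implies (2.4). Note that $\psi$ is concave, positively homogeneous and non-decreasing in $\mu$.

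Consider an input, and omit its index. We have $\nu'-\nu\ge\delta^2/(2\nu')$. Also,

$$\ln(1+\theta)\ge\theta-\theta^2\qquad(|\theta|\le\tfrac12).\tag{2.6}$$

Therefore $\Phi'-\Phi\le\delta-\delta^2/(2\nu')\le\psi(\delta,2\nu')$.

At a sum-node, (2.5) follows from concavity and homogeneity of $\psi$.

At a max-node put $\kappa=1/(3m_g)$, $\theta=\mu_g/\mu'_g\in(0,1]$ and $\pi_a=\kappa e^{(\Phi_a-\Phi_g)/\mu_g}$. Then $\sum_a\pi_a=1$ and $E_g=\sum_a\pi_aE_a$. Since $\mu'_a\le\mu'_g$, the induction hypothesis gives $\Phi'_a\le\Phi_a+\psi(E_a,\mu'_g)$. Hence

$$\begin{aligned}
e^{(\Phi'_g-\Phi_g)/\mu'_g}&\le\sum_a\pi_a^\theta\kappa^{1-\theta}\Big(1+\frac{E_a}{\mu'_g}\Big)
\le\sum_a\big(\theta\pi_a+(1-\theta)\kappa\big)\Big(1+\frac{E_a}{\mu'_g}\Big)\\
&\le\theta\Big(1+\frac{E_g}{\mu'_g}\Big)+\frac{1-\theta}{2}\le1+\frac{E_g}{\mu'_g}.
\end{aligned}$$

This is (2.5). $\square$

We will need a bound on $F(|Ah|)$. Because of cancellations, this quantity can be much larger than the Lipschitz constant of $f$ would suggest. A change of representation corrects that.

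**Lemma 1** *Let $f$ be Lipschitz continuous on $R^n$ with constant $M$ in a norm $\|\cdot\|$. Then in one pass we can rewrite $f$ in the form (2.1) so that*

$$F(|Ah|)\le2dM\|h\|\qquad\forall h\in R^n.\tag{2.7}$$

*The numbers $d$ and $D$, and the order of the cost of a pass, do not change.*

**Proof:**
Replace every maximum by its first argument. Node $g$ then computes a linear function $l_g$ with gradient in $U_g$.

Build a new circuit $\tilde F$ as follows. For every max-node $g$ and its child $a$, add an input $z^{(g,a)}$, and put $\tilde F_g=\max_a\{\tilde F_a+z^{(g,a)}\}$. Feed the old input $j$ with the constant $b^{(j)}$, and the new input with $l_a(Ax)-l_g(Ax)$. Denote this affine map by $\tilde Ax+\tilde b$. By induction,

$$\tilde F_g(\tilde Ax+\tilde b)=F_g(Ax+b)-l_g(Ax).$$

At the output, we include the linear term in $c$. A multiplication by $\tilde A$ or $\tilde A^*$ takes one pass.

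Let $\sigma_g=F_g(Ah)+F_g(-Ah)$ be the width of $U_g$ in the direction $Ah$. It vanishes at inputs, and $\sigma_g=\sum_a\alpha_{g,a}\sigma_a$ at sum-nodes. At a max-node we have $\sigma_a\le\sigma_g$ and $|l_a(Ah)-l_g(Ah)|\le\sigma_g$. By induction, $\tilde F_g(|\tilde Ah|)\le d_g\sigma_g$. At the output,

$$\sigma=\lim_{\tau\to\infty}\frac{f(\tau h)+f(-\tau h)}{\tau}\le2M\|h\|.\qquad\square$$

For formulas the depth causes no difficulty. The next lemma is the standard tree contraction [21].

**Lemma 2** *A formula of size $S$ can be converted in $O(S)$ operations into a circuit for the same function, of size $O(S)$ and depth $O(\ln S)$.*

**Proof:**
Make the tree binary and add an edge above the root. We label the edges by maps $t\mapsto\max\{\alpha t+G,G'\}$, where $\alpha>0$, and $G,G'$ are nodes of the new circuit or are absent. Initially the labels hold only the coefficients.

A node with a leaf child can be removed together with that leaf. Its three edges merge into one. The new label has the same form and needs $O(1)$ new binary nodes.

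If the tree has $l\ge2$ leaves, at least $l/2$ nodes have a leaf child. At least $l/4$ of them lie at levels of the same parity, so they share no edges. We remove these simultaneously. After $O(\ln S)$ rounds one leaf remains, and each round adds $O(1)$ to the depth. $\square$

## 3 Primal steps with small variation

For positive vectors $x_0,x_1,\dots$ define, entrywise,

$$\bar x_t=\max_{0\le s\le t}x_s,\qquad \omega_t=\bar x_t+\Big(\sum_{s=1}^t(x_s-x_{s-1})^2\Big)^{1/2},\qquad \chi_t=\ln\frac{x_t}{x_{t-1}}+2\ln\frac{\bar x_t}{\bar x_{t-1}}.$$

We call $\omega_t$ the *variation* of the sequence. For a given vector $g$ and $\lambda>0$, the equation $\chi_t=-g/\lambda$ has the explicit solution

$$x_t=\min\big\{y,\;(y\,\bar x_{t-1}^2)^{1/3}\big\},\qquad y=x_{t-1}e^{-g/\lambda}.\tag{3.1}$$

This is a multiplicative step which slows down when a coordinate exceeds its previous record.

**Lemma 3** *For any positive sequence we have, entrywise,*

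$$\sum_{s=1}^t\chi_s\le3\ln\frac{\bar x_t}{x_0},\qquad\sum_{s=1}^tx_s\chi_s\ge\omega_t-3x_0.\tag{3.2}$$

**Proof:**
The first sum telescopes. For the second, fix a coordinate. For $s\le t$,

$$x_s\ln\frac{x_s}{x_{s-1}}-(x_s-x_{s-1})=\int_{x_{s-1}}^{x_s}\frac{x_s-\tau}{\tau}\,d\tau\ge\frac{(x_s-x_{s-1})^2}{2\bar x_t}.$$

Let $\sigma^2=\sum_s(x_s-x_{s-1})^2$. Since $\sigma^2/(2\bar x_t)\ge\sigma-\bar x_t/2$, summation gives

$$\sum_sx_s\ln\frac{x_s}{x_{s-1}}\ge\sigma-\frac{\bar x_t}2-x_0.$$

Further, $x_s=\bar x_s$ whenever $\bar x_s>\bar x_{s-1}$. Therefore $x_s\ln(\bar x_s/\bar x_{s-1})\ge\bar x_s-\bar x_{s-1}$. So the whole sum is at least $\sigma+\frac32\bar x_t-3x_0$. $\square$

Now let

$$Q=\Delta_{r_1}\times\dots\times\Delta_{r_p}\subset R^n,\qquad\|h\|=\max_{1\le i\le p}\|h_i\|_1,\tag{3.3}$$

and let $x_0$ be the center of $Q$. Put $r=\max_ir_i$, $J=\lceil\log_2p\rceil$ and

$$\gamma=3+3\ln r,\qquad\Gamma=(1+5J)\gamma.$$

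**Theorem 2** *For every $\lambda>0$ there is a rule which, after receiving $g_t\in R^n$, produces $x_t\in Q$ in $O(n\ln 2r)$ operations, and which ensures*

$$\sum_{s=1}^t\langle g_s,x_s-x\rangle\le\lambda\,(\Gamma-\|\omega_t\|)\qquad\forall x\in Q,\ t\ge1.\tag{3.4}$$

**Proof:**
For a single simplex, apply (3.1) to $g=g_t-\theta_t\mathbf 1$, with $\theta_t$ chosen so that $\|x_t\|_1=1$. To find $\theta_t$, sort the breakpoints of the minima in (3.1) and solve a cubic equation in $e^{\theta_t/(3\lambda)}$. By Lemma 3,

$$\sum_s\langle g_s,x_s-x\rangle=\lambda\sum_s\langle\chi_s,x-x_s\rangle\le\lambda(\gamma-\|\omega_t\|_1).\tag{3.5}$$

In the general case each block works independently, in stages $j=0,\dots,J$. At stage $j$ it runs the above rule afresh from the center, with parameter $\lambda_j=2^{j-J}\lambda$. A stage $j<J$ ends as soon as the norm of its own variation is at least $3\gamma$. Stage $J$ never ends. Let $w_i$ be the norm of the variation of stage $J$ in block $i$ at time $t$, or zero if this stage has not started.

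By (3.5), a completed stage $j$ contributes at most $-2\gamma\lambda_j=-\gamma\lambda_{j+1}$ to the left-hand side of (3.4). This cancels the positive term of the next stage. Hence block $i$ contributes at most $\lambda_0\gamma-\lambda w_i$. Since $p\lambda_0\le\lambda$, the total is at most $\lambda(\gamma-\max_iw_i)$.

One step increases the norm of the variation of a stage by at most 3. Each restart adds a jump of norm at most 2. Therefore

$$\|\omega_t\|\le J(3\gamma+5)+\max_iw_i\le5J\gamma+\max_iw_i,$$

and (3.4) follows. $\square$

## 4 Minimization schemes

### 4.1 Arbitrary circuits

Consider problem (2.1) on the set (3.3). Let $f$ have Lipschitz constant $M>0$ on $R^n$ in the norm (3.3), and let it be represented as in Lemma 1. Choose

$$\lambda=2d(1+2D)M\sqrt{\pi\ln2n},\qquad\nu_0=\frac{\lambda}{(1+2D)F(\mathbf 1)}\mathbf 1,\qquad Z_0=0,\qquad z_0=Ax_0+b.$$

**Scheme (4.1).** For $t=1,\dots,N$ do

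1. Compute $u_t=\nabla\Phi(Z_{t-1}+z_{t-1},\nu_{t-1})$ and $g_t=c+A^*u_t$.
2. Find $x_t$ by the rule of Theorem 2.
3. Set $z_t=Ax_t+b$, $\;Z_t=Z_{t-1}+z_t$, $\;\nu_t=\sqrt{\nu_{t-1}^2+(z_t-z_{t-1})^2}$.

**Theorem 3** *The points $\hat x=\frac1N\sum_{t=1}^Nx_t\in Q$ and $\hat u=\frac1N\sum_{t=1}^Nu_t\in U$ satisfy*

$$0\le f(\hat x)-\phi(\hat u)\le\frac{\lambda(\Gamma+1)}N=O\Big(dD\,\ln 2p\,\ln2r\,\sqrt{\ln2n}\Big)\cdot\frac MN.\tag{4.2}$$

**Proof:**
Inequality (2.4) with $\delta=z_t-z_{t-1}$, followed by convexity of $\Phi$, gives

$$\Phi(Z_t,\nu_t)\le\Phi(Z_{t-1}+z_{t-1},\nu_{t-1})+\langle u_t,z_t-z_{t-1}\rangle\le\Phi(Z_{t-1},\nu_{t-1})+\langle u_t,z_t\rangle.$$

Since $\Phi(0,\nu_0)\le0$, we get from (2.3) and (3.4)

$$\begin{aligned}
Nf(\hat x)=N\langle c,\hat x\rangle+F(Z_N)&\le\sum_t\big[\langle g_t,x_t\rangle+\langle b,u_t\rangle\big]+(1+2D)F(\nu_N)\\
&\le N\phi(\hat u)+\lambda(\Gamma-\|\omega_N\|)+(1+2D)F(\nu_N).
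\end{aligned}\tag{4.3}$$

It remains to estimate $F(\nu_N)$. Let $h=\sum_t\eta_t(x_t-x_{t-1})$, where the $\eta_t$ are independent standard normal variables. Then $\nu_N\le\nu_0+\sqrt{\pi/2}\;\mathbb E|Ah|$. By monotonicity and sublinearity of $F$, and by (2.7),

$$F(\nu_N)\le F(\nu_0)+\sqrt{\pi/2}\cdot2dM\;\mathbb E\|h\|.$$

Each ratio $h^{(i)}/\omega_N^{(i)}$ is a centered normal variable of variance at most one. Hence

$$\mathbb E\|h\|\le\|\omega_N\|\cdot\mathbb E\max_i\frac{|h^{(i)}|}{\omega^{(i)}_N}\le\|\omega_N\|\sqrt{2\ln2n}.$$

Thus $(1+2D)F(\nu_N)\le\lambda(1+\|\omega_N\|)$, and the variation cancels in (4.3). $\square$

### 4.2 Circuits with packing and covering signs

We now remove the factor $M$. Assume that all coefficients $\alpha_{g,a}$ are equal to one. Replacing maxima by sums, and sums by products, turns the circuit into one which computes a polynomial

$$\Pi(y)=\sum_{v\in V}y^v,\qquad y^v=\prod_j\big(y^{(j)}\big)^{v^{(j)}},\qquad 0^0=1.$$

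Here $V$ is a list of non-negative integer vectors, possibly with repetitions, and $F(z)=\max_{v\in V}\langle v,z\rangle$. The list may be exponentially long, and it is never formed. Let $k=\max_{v\in V}\|v\|_1$ be the *degree* of the circuit.

Let each index $i=1,\dots,n$ be of one of two types.

- *Packing:* the $i$th column of $A$ is non-positive, and $c^{(i)}=1$.
- *Covering:* the $i$th column of $A$ is non-negative, and $c^{(i)}=-1$.

Write $A=C-P$, where $C\ge0$ holds the covering columns and $P\ge0$ the packing ones. The system

$$c+A^*u\ge0,\qquad u\in\operatorname{cone}V,\tag{4.4}$$

says that $(P^*u)^{(i)}\le1$ for packing indices and $(C^*u)^{(i)}\ge1$ for covering ones. We associate with it the convex function

$$f(x)=\langle c,x\rangle+\max\{0,F(Ax)\}.$$

A point $x\ge0$ with $f(x)<0$ proves that (4.4) has no solution in $\operatorname{conv}(V\cup\{0\})$. To allow combinations of total weight $R$, multiply $A$ by $R$.

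Let $\rho\ge1$ be an upper bound for the entries of $|A|$. The Lipschitz constant of $f$ in the norm $\|\cdot\|_1$ can be of order $k\rho$. Our estimate will contain only $\ln\rho$.

Fix $N$, and let $T$ be the smallest power of two with $T\ge50k^2\rho N$. Put

$$\mathcal T=\{1,2,4,\dots,T\},\qquad B=\ln(2T|V|),\qquad\Lambda=2kB+1,\qquad\lambda=20\Lambda.$$

The state of the method consists of vectors $Z,q\in R^m$, a vector of *tolls* $\zeta\in R^n$, and the current record $\bar x$. The state determines the vector $s=P\zeta+2|A|\bar x$ and, for $\tau\in\mathcal T$, the numbers

$$y_\tau^{(j)}=\begin{cases}\exp\big(Z^{(j)}/\tau-kq^{(j)}/\tau^2\big),&ks^{(j)}\le\tau,\\0,&\text{otherwise}.\end{cases}$$

With the weights $\pi_{v,\tau}=e^{-B}y_\tau^v$, our second smooth approximation and its gradient in $Z$ are

$$\Psi=\sum_{v,\tau}\tau\,\pi_{v,\tau}=e^{-B}\sum_{\tau\in\mathcal T}\tau\,\Pi(y_\tau),\qquad u=\sum_{v,\tau}\pi_{v,\tau}\,v\in\operatorname{cone}V.$$

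By construction,

$$\pi_{v,\tau}>0\quad\Longrightarrow\quad\langle v,s\rangle\le\tau.\tag{4.5}$$

We start from $Z=q=0$, $\;\zeta=\mathbf 1/n$ and $x_0=\mathbf 1/(nk\rho)$. Then $\Psi\le1$.

**Scheme (4.6).** For $t=1,\dots,N$ do

1. Set $Z:=Z+Ax_{t-1}$.
2. While the set $I=\{i:(P^*u)^{(i)}>12\Lambda\}$ is non-empty, let $\xi$ be equal to $\zeta$ on $I$ and to zero elsewhere, and set $Z:=Z-P\xi$, $\;\zeta:=\zeta+\xi$.
3. Set $u_t=u$ and $g_t=c+A^*u_t$. Compute $x_t$ by (3.1) with $g=g_t$.
4. With $\delta_t=A(x_t-x_{t-1})$, set $Z:=Z+\delta_t$, $\;q:=q+\delta_t^2$, $\;\bar x:=\bar x_t$.
5. Stop if $18\|\omega_t\|_1+\|\zeta\|_1>68$.

In Step 2, the vector $u$ is recomputed after each change of the state. The points $x_t$ are not normalized. Denote by $\Psi_t$ and $\zeta_t$ the values at the end of iteration $t$, and put $X_t=x_1+\dots+x_t$.

**Lemma 4** *Step 2 is finite, $x_t\le2x_{t-1}$, and*

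$$\Psi_t+\langle c,X_t\rangle\le1+63\Lambda-20\Lambda\|\omega_t\|_1-3\Lambda\|\zeta_t\|_1.\tag{4.7}$$

**Proof:**
Let $\pi'$ and $u'$ be the weights and the gradient after Step 1. Since $\Psi$ is convex in $Z$, this step increases it by at most $\langle u',Ax_{t-1}\rangle$.

In one repetition of Step 2, a positive weight either vanishes or is multiplied by $e^{-\theta}$, where $\theta=\langle v,P\xi\rangle/\tau$. By (4.5), $\theta\in[0,1]$, and so $1-e^{-\theta}\ge\theta/2$. Therefore $\Psi$ decreases by at least

$$\tfrac12\langle u,P\xi\rangle\ge6\Lambda\|\xi\|_1\ge6\Lambda/n.$$

As $\Psi\ge0$, the loop is finite. Let $\pi\le\pi'$ be the weights at its end. The total decrease is

$$E=\sum_{v,\tau}\tau(\pi'_{v,\tau}-\pi_{v,\tau})\ge6\Lambda\big(\|\zeta_t\|_1-\|\zeta_{t-1}\|_1\big).$$

By (4.5), $\langle v,Ax_{t-1}\rangle\le\tau/2$ whenever $\pi'_{v,\tau}>0$. Hence $\langle u'-u_t,Ax_{t-1}\rangle\le E/2$.

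After Step 2 we have $g_t\ge-12\Lambda\mathbf 1$. Since $12\Lambda/\lambda<\ln2$, rule (3.1) gives $x_t\le2x_{t-1}$. In particular, $|x_t-x_{t-1}|\le\bar x_{t-1}$.

Consider Step 4. For a positive weight, the number $\theta=\langle v,\delta_t\rangle/\tau$ satisfies $|\theta|\le\frac12$ by (4.5). By the Cauchy–Schwarz inequality, $\theta^2\le k\langle v,\delta_t^2\rangle/\tau^2$. In view of (2.6), the weight is multiplied by at most $e^{\theta-\theta^2}\le1+\theta$. The update of $\bar x$ can only turn weights into zero. So Step 4 increases $\Psi$ by at most $\langle u_t,\delta_t\rangle$.

Altogether,

$$\Psi_t\le\Psi_{t-1}+\langle u_t,Ax_t\rangle-3\Lambda\big(\|\zeta_t\|_1-\|\zeta_{t-1}\|_1\big).$$

Here $\langle u_t,Ax_t\rangle=-\lambda\langle\chi_t,x_t\rangle-\langle c,x_t\rangle$. We sum these inequalities and apply (3.2). Since $\Psi_0\le1$, $\|x_0\|_1\le1$ and $\|\zeta_0\|_1=1$, we obtain (4.7). $\square$

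**Theorem 4** *If scheme (4.6) stops at Step 5 of iteration $t$, then the point*

$$\tilde x^{(i)}=\begin{cases}\big(X_t+2\Lambda\omega_t+(\Lambda+1)\zeta_t\big)^{(i)},&i\text{ packing},\\[2pt] \big(X_t-2\Lambda\omega_t+4\Lambda x_0\big)^{(i)},&i\text{ covering},\end{cases}$$

*is non-negative, and $f(\tilde x)<0$. Otherwise, the point $\hat u=\frac1N\sum_{t=1}^Nu_t\in\operatorname{cone}V$ satisfies*

$$c+A^*\hat u\ge-\frac{60\,\Lambda\ln(4nk\rho)}N\,\mathbf 1.\tag{4.8}$$

*At each iteration, Step 2 is repeated at most $\log_2(22nN)$ times. Thus accuracy $\epsilon$ in (4.4) takes $\tilde O(k\ln(2|V|)/\epsilon)$ passes.*

**Proof:**
Consider the end of any iteration $t$ which is executed. We omit the index $t$ from $\Psi$, $X$, $\omega$ and $\zeta$.

*1. A rough bound.* The method has not stopped earlier, so $\|\omega_{t-1}\|_1\le4$. Since $x_t\le2x_{t-1}$, we get $\|\omega\|_1\le12$ and $\|X\|_1\le8N$. Now (4.7), together with $\Psi\ge0$ and $\Lambda\ge3$, gives $\|\zeta\|_1\le22N$.

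During Step 2 the weights do not increase, so the set $I$ can only shrink. An index in the last non-empty $I$ had its toll doubled at every repetition. This toll was initially at least $1/n$. The bound on the number of repetitions follows.

*2. A lower bound for $\Psi$.* Put $\hat s=s+\sqrt q$. By Minkowski's inequality, $\sqrt q\le|A|(\omega-\bar x_t)$. Hence

$$\hat s\le P\zeta+2|A|\omega\le46\rho N\,\mathbf 1.\tag{4.9}$$

Take any $v\in V$. By (4.9), $k\langle v,\hat s\rangle\le T$. So there is $\tau\in\mathcal T$ with

$$k\langle v,\hat s\rangle\le\tau\le1+2k\langle v,\hat s\rangle.$$

Since $v$ is an integer vector, we have $ks^{(j)}\le\tau$ on its support, and $\langle v,q\rangle\le\langle v,\hat s\rangle^2$. Using $e^\theta\ge\theta$, we obtain

$$\Psi\ge\tau\pi_{v,\tau}\ge\langle v,Z\rangle-\frac{k\langle v,q\rangle}\tau-B\tau\ge\langle v,Z-\Lambda\hat s\rangle-B.$$

Thus

$$F(Z-\Lambda\hat s)\le\Psi+B.\tag{4.10}$$

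*3. Non-negativity of $\tilde x$.* Fix a covering coordinate. In this coordinate $g_l\ge-1$ for all $l$. Hence

$$x_l-x_{l-1}\le x_l\ln(x_l/x_{l-1})\le x_l/\lambda,$$

and the sum of all increases is at most $X/\lambda$. Therefore $\bar x_t\le x_0+X/\lambda$ and $\sum_l|x_l-x_{l-1}|\le x_0+2X/\lambda$. It follows that $2\Lambda\omega\le4\Lambda x_0+0.3X$ in this coordinate. So $\tilde x\ge0$.

*4. The value $f(\tilde x)$.* We have $Z=AX-P(\zeta-\zeta_0)\ge AX-P\zeta$. In view of (4.9),

$$A\tilde x=AX-2\Lambda|A|\omega-(\Lambda+1)P\zeta+4\Lambda Cx_0\le Z-\Lambda\hat s+4\Lambda Cx_0.$$

Since $F(Cx_0)\le k\rho\|x_0\|_1=1$, inequality (4.10) gives

$$\max\{0,F(A\tilde x)\}\le\Psi+B+4\Lambda.$$

Also, $\langle c,\tilde x\rangle\le\langle c,X\rangle+2\Lambda\|\omega\|_1+(\Lambda+1)\|\zeta\|_1$. We add these two bounds and use (4.7) and $1+B\le\Lambda$. The result is

$$f(\tilde x)\le\Lambda\big(68-18\|\omega\|_1-\|\zeta\|_1\big).$$

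This is negative if the method stops.

*5. Approximate feasibility.* If the method never stops, then $\bar x_N\le4\cdot\mathbf 1$. By (3.2),

$$N(c+A^*\hat u)=-\lambda\sum_{t=1}^N\chi_t\ge-3\lambda\ln(4nk\rho)\,\mathbf 1.$$

This is (4.8). $\square$

## 5 Application examples

### 5.1 Formulas on the cube

The cube $[-1,1]^p$ is the image of $\Delta_2^p$ under the map which takes the difference of the two coordinates in each block. This map has norm one from (3.3) to the max-norm. Applying Lemma 2, then Lemma 1 and Theorem 3, we get the following statement.

**Corollary 1** *Let $f$ be given by (2.1) with a formula of size $S$, and let it have Lipschitz constant $M$ on $R^p$ in the max-norm. Then $f$ can be minimized over $[-1,1]^p$ with accuracy $\epsilon$ in*

$$O\Big(\ln^2S\cdot\ln^{3/2}(2p)\cdot\frac M\epsilon\Big)$$

*passes. The matrix $A$ is used only through products with vectors.*

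No restriction is placed on the number of alternations between sums and maxima. For example, if $f(x)=\|Ax-b\|_1$, then $M=\max_{\|h\|_\infty\le1}\|Ah\|_1$. For this problem, the Euclidean estimate of [23, Section 4.4] contains the factor $\sqrt p\sum_j\|a_j\|_2$, where the $a_j$ are the rows of $A$.

### 5.2 Mixed packing and covering

Consider an explicit system of $n$ packing and covering constraints in variables $u\in R^m_+$. The coefficients are non-negative and all right-hand sides are equal to one.

**Corollary 2** *For $\epsilon\in(0,\frac12)$, a deterministic method either proves that the system is infeasible, or satisfies all its constraints within factors $1\pm\epsilon$. After a preprocessing in linear time, it uses*

$$O\Big(\frac1\epsilon\ln^3\frac{mn}\epsilon\Big)$$

*matrix-vector products, with $O(n+m\ln\frac{mn}\epsilon)$ further operations per product.*

**Proof:**
A variable which occurs in no packing constraint can be made large. We remove it together with the covering constraints which contain it. We scale each remaining variable so that its largest packing coefficient is $2m$. Then any solution $u^*$ has $\|u^*\|_1\le\frac12$.

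Truncate the covering coefficients at $\rho=2m^2/\epsilon$, and divide the packing coefficients by $1+\epsilon$. The point $u^*+\rho^{-1}\mathbf 1$ solves the new system. Indeed, a covering constraint with a truncated coefficient is satisfied by that term alone, and the shift adds at most $\epsilon$ to each original packing sum. The coordinates of this point sum to at most one.

Apply Theorem 4 with $F(z)=\max_jz^{(j)}$, so that $k=1$ and $|V|=m$. If the method stops, the original system is infeasible. Otherwise, $N=O(\epsilon^{-1}\ln^2\frac{mn}\epsilon)$ iterations give covering sums at least $1-\epsilon$ and packing sums at most $(1+\epsilon)^2$. It remains to replace $\epsilon$ by $\epsilon/3$. $\square$

All steps consist of sums and entrywise operations, so the parallel time is also $\tilde O(1/\epsilon)$. Already for pure packing and covering, the lower bound of [9] shows that $1/\epsilon$ is the right order for deterministic methods based on matrix-vector products.

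### 5.3 Multicommodity flows on short paths

Consider a directed network with $E$ arcs and $K$ commodities. We want to route all demands within the capacities, using paths of at most $\ell$ arcs. Scale the data so that the total demand is one.

Introduce an input for each pair of a commodity and an arc, and one marker input for each commodity. For each commodity, the Bellman–Ford recursion computes the largest weight of a walk with at most $\ell$ arcs from its source to its sink. We add the marker to this value and take the maximum over the commodities. For this circuit,

$$S=O(\ell KE),\qquad k\le\ell+1,\qquad|V|\le K(E+1)^\ell.$$

The capacities give packing constraints on the arc inputs. The demands give covering constraints on the markers.

By Theorem 4, in $\tilde O(\ell^2/\epsilon)$ passes we either prove infeasibility or route the demands with relative error $\epsilon$. The total work is $\tilde O(\ell^3KE/\epsilon)$. Capacities and demands affect this bound only through the logarithm of their range. For comparison, the general method of [13] uses $\tilde O((E+K)/\epsilon^2)$ shortest path computations. The methods of [3, 14] need a number of rounds polynomial in $\ell$, with higher powers of $1/\epsilon$.

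### 5.4 Piece-wise linear optimization without a norm

Consider the function

$$f(x)=\max_{1\le j\le m}\big[\langle a_j,x\rangle-b^{(j)}\big],\qquad x\in R^n,$$

with explicit coefficients of arbitrary signs.

**Corollary 3** *Suppose that we know a number $L>0$ such that*

$$\max_j\langle|a_j|,|x^*|\rangle\le L\tag{5.1}$$

*for some minimizer $x^*$ of $f$. Then a point with $f(x)\le f(x^*)+\epsilon$ can be found by $\tilde O(L/\epsilon)$ matrix-vector products, each of cost linear in the size of the data.*

**Proof:**
Write $x=x_+-x_-$ and $u=(x_+,x_-)\ge0$. Separating the terms by sign, we get $\langle a_j,x\rangle=p_j(u)-c_j(u)$, where both linear forms have non-negative coefficients. At the point $u^*$ formed by the positive and negative parts of $x^*$, we have $p_j(u^*)\le L$.

Note that $f(x^*)\in[f(0)-L,f(0)]$. For a level $\varphi$ in this interval, consider the mixed system

$$p_j(u)+s_j\le L,\qquad c_j(u)+s_j\ge L-b^{(j)}-\varphi,\qquad u,s\ge0.$$

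Covering constraints with non-positive right-hand sides are omitted. The other covering right-hand sides are at most $2L$.

If $\varphi\ge f(x^*)$, the system is solved by $u^*$ and $s_j=L-p_j(u^*)$. Conversely, take a solution of relative accuracy $\delta$. Subtracting the constraints, we get $f(x)\le\varphi+3\delta L$. It remains to apply Corollary 2 with $\delta=\epsilon/(6L)$ and to bisect in $\varphi$. $\square$

By Hölder's inequality, the left-hand side of (5.1) is at most $\|x^*\|\cdot\max_j\|a_j\|_*$ for every norm which is invariant under sign changes of the coordinates. So one method attains, up to logarithms, the $1/\epsilon$ estimate for all these norms at once. This covers the Euclidean bound of [23, Section 4.4], the max-norm bound of [24], and all their diagonal rescalings. For the $\ell_1$ and $\ell_2$ norms, the smaller exponent $2/3$ is known in terms of these larger constants [17].

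## 6 Implementation issues

### 6.1 Cost of an iteration

In scheme (4.1), one forward sweep computes the parameters $\mu_g$ and another computes the values $\Phi_g$. One reverse sweep [4] gives the gradient. Thus an iteration costs $O(1)$ passes plus the sorting in Theorem 2.

The constant $M$ need not be known, since the gap in (4.2) is computed in one pass. We can restart with trial values $\epsilon,2\epsilon,4\epsilon,\dots$ for $M$, choosing $N$ from (4.2), until the gap is at most $\epsilon$. This changes the total cost by a constant factor.

In scheme (4.6),

$$u^{(j)}=e^{-B}\sum_{\tau\in\mathcal T}y^{(j)}_\tau\,\partial_j\Pi(y_\tau).$$

So $u$ requires $O(\ln(2k\rho N))$ forward and reverse sweeps. The numbers $k=F(\mathbf 1)$ and $|V|=\Pi(\mathbf 1)$ take one sweep each. Both schemes are deterministic and store $O(S+n)$ numbers besides the data.

### 6.2 Limits of the results

The constant $M$ in Theorem 3 refers to the whole space, not only to $Q$. For circuits which are not formulas, the factor $dD$ remains. Theorem 4 depends on the degree of the circuit, and we do not know whether the degree can be replaced by the depth.

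All bounds are stated for exact real arithmetic. The numerical constants have not been optimized, and we report no computational experiments.
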